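# Quantum Bayesian Optimization Beyond the Safe Set: Tight Bounds for Reaching Disconnected Safe Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian Optimization (BO) evaluates only configurations that it has already certified, so it can miss a better safe region lying across an unsafe one. Quantum Safe-Set BO (Liu et al., 2025) speeds up estimation but keeps this restriction. Its oracle, however, holds the force vector in a quantum register, and we ask what changes when that register is placed in superposition. We measure risk by *exposure*, the total query weight placed on unsafe forces. For a Matérn objective and constraint of smoothness $\nu>1$ in dimension $d$, we obtain three results. (1) Every safe learner that applies one force at a time has linear regret against the global safe optimum. (2) With superposed forces and total exposure $\delta\le1$, the minimax regret under a margin condition is $\widetilde\Theta(\min\{T,\;T^{(a+d)/(2a+d)}\delta^{-a/(2a+d)}\})$, where $a=\min\{\nu,2\}$. Smoothness beyond two derivatives therefore gives no benefit. (3) For the task of finding a new safe region, we determine the trade-off between queries and exposure for every exposure budget, up to logarithmic factors. Higher smoothness starts to help once the budget exceeds about one query.

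## 1 Introduction

Shape control in fuselage assembly chooses actuator forces that close the gap between two sections without damaging the material. Safe BO approaches such problems by keeping a set of forces certified as safe and evaluating only inside it. Liu et al. (2025) combine this rule with Quantum Monte Carlo (QMC) estimation in Quantum Safe-Set BO (Q-Safe BO). They bound the regret against the best point of the current certified set. The distance from that point's value to the true safe optimum, which they call the *safe-set gap*, is left unbounded.

Three obstacles stand in the way of closing this gap. First, under a kernel of finite smoothness, data from one safe region do not determine the constraint in another. Second, under noise, a barely unsafe force resembles a barely safe one. Third, an undiscovered safe region can be tiny, so there are many places to look.

Faster estimation does not remove the first obstacle. However, the oracle of Q-Safe BO is conditioned on a force *register*, which their algorithm always sets to a single value. Interaction-free measurement suggests that a superposition could test a dangerous force while hardly ever applying it. This leads to our question: **can a quantum learner leave the certified safe set safely, and at what cost?**

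Our contributions are the following.

- We give an algorithm with sublinear regret against the global safe optimum and arbitrarily small total exposure. Its safety guarantee uses no smoothness assumption. No learner that applies one force at a time can achieve this (Proposition 2).
- We prove that its regret is optimal up to logarithmic factors (Theorem 1). For $\nu<2$ and fixed $\delta$, the rate equals that of the best classical algorithm *with no safety constraint*. For every $\nu>2$ it is $T^{(d+2)/(d+4)}$.
- We determine the number of queries needed to find a new safe region under any exposure budget (Theorem 2). For $\nu>2$ the answer has three regimes.

Sec. 2 reviews earlier work. Sec. 3 gives the model, algorithm and theorems, Sec. 4 discusses their scope, and Sec. 5 concludes. The longer proofs are in the appendices. Throughout, a *query* is one oracle call, and an *evaluation* is one run of QMC at one force.

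## 2 Related Work

### 2.1 Safe Exploration in Bayesian Optimization

SafeOpt (Sui et al., 2015) competes with the best point reachable by expanding an initial safe set. GoSafe (Baumann et al., 2021) reaches disconnected regions of a controller's parameter space by interrupting an experiment with a backup policy. A static oracle offers no such interruption. Without constraints, the classical minimax regret for Matérn kernels is $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li and Scarlett, 2022).

### 2.2 Quantum Bandits and Interaction-Free Measurement

The quantum bandit algorithms of Wan et al. (2023), Dai et al. (2023) and Liu et al. (2025) query one action at a time.

Elitzur and Vaidman (1993) and Kwiat et al. (1995) showed how to detect a bomb almost without triggering it. Rudolph and Grover (2002) combined this effect with quantum search. Lin and Lin (2016) proved that bomb query complexity is the square of quantum query complexity. The closest work to ours is Zhang, Wu and Lin (2026), who use the Lin–Lin simulation in safe quantum *linear* bandits. The idea of using such measurements for safe bandits is therefore not new here. Our setting has no bomb to signal danger: the constraint is an unknown nonparametric function seen only through noise.

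Our amplification lemma adapts these search ideas. Our lower bounds use the inner-product method of Ambainis (2002), weighted by query magnitudes as in Belovs and Yolcu (2023). Mitchison and Massar (2001) proved a related impossibility for distinguishing two absorbing objects. To our knowledge, the rates, the saturation at two derivatives and the three-regime trade-off are new.

## 3 Bayesian Optimization with Superposed Forces

### 3.1 Problem Definition and Formulation

The force domain is $\mathcal A=[-1,1]^d$. The objective is $f$, and a force $x$ is *safe* if $g(x)\ge0$. Zero force is known to be safe. The benchmark is
$$f^*=\max\{f(x):x\in\mathcal A,\ g(x)\ge0\}.$$

Both functions lie in the unit ball of the reproducing kernel Hilbert space of a Matérn kernel on $\mathbb R^d$. The kernel has $k(x,x)=1$ and non-integer smoothness $\nu>1$. Put $a=\min\{\nu,2\}$. This space is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm, and we use two standard consequences.

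- **(F1)** Functions in the ball are bounded by $1$ and have uniformly bounded Hölder $C^\nu$ norm. In particular, for some $L\ge1$, they satisfy $|\nabla g|\le L$ and $|\nabla g(x)-\nabla g(y)|\le L|x-y|^{a-1}$.
- **(F2)** For fixed $\psi\in C_c^\infty$ and $h\le1$, the function $\psi((\cdot-z)/h)$ has norm at most $C_\psi h^{-\nu}$.

Fix $\kappa\ge1$ and a sufficiently small $\gamma_0>0$. The regret results use the following condition.

**Assumption 1.** We have $g<0$ on $\partial\mathcal A$. For each $\gamma\in(0,\gamma_0]$, some $x\in\mathcal A$ satisfies $g(x)\ge\gamma$ and $f(x)\ge f^*-\kappa\gamma$.

Thus, demanding a safety margin $\gamma$ costs at most $\kappa\gamma$ in objective value. The safe set may have many components. Constants $c,C$ depend only on $d$, the kernel, $\kappa$ and $\gamma_0$.

### 3.2 The Proposed Method

#### 3.2.1 Overview

The method starts from a reckless *trial*, which guesses a force and checks it. A trial declares success only after verifying that everything it evaluated was safe. We run it with a very small amplitude, place the remaining amplitude on the best known safe force, and amplify success. Only successful trials ever gain much weight.

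#### 3.2.2 Quantum Oracle and Access Model

The oracle is $\mathcal O=\sum_x|x\rangle\langle x|\otimes\mathcal O_x$, where each $\mathcal O_x$ is a unitary with
$$\mathcal O_x|0\rangle=\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y_x(\omega)\rangle .$$
The response $y_x\in[-2,2]^2$ has mean $(f(x),g(x))$.

A learner is a circuit with $T$ calls to $\mathcal O$ or $\mathcal O^\dagger$, and a qubit may control which of the two is called. Its force register ranges over a finite subset of $\mathcal A$ of its choosing. Measurements can be deferred.

Let $q_t(x)$ be the squared norm of the component with force $x$ at query $t$. For $E\subseteq\mathcal A$, let $W(E)=\sum_t\sum_{x\in E}q_t(x)$. Define
$$\text{exposure}=W(\{g<0\}),\qquad R_T=\sum_{t=1}^T\sum_xq_t(x)\,(f^*-f(x))_+ .$$
For a learner that applies one force at a time, the exposure is the expected number of violations. The next statement, a form of the quantum union bound (Gao, 2015), gives its meaning in general.

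**Proposition 1 (Exposure controls damage).** *Suppose a learner has exposure at most $V$. If a monitor measures whether the force is unsafe before every query, it raises an alarm with probability at most $4V$.*

*Proof.* Let $P$ project onto unsafe forces. Let $\psi_t$ be the unmonitored state before query $t$, and let $\phi_t$ be the unnormalized monitored state with no earlier alarm. The alarm probability is $p=\sum_t\|P\phi_t\|^2$. Step $t$ changes $\langle\psi_t|\phi_t\rangle$ by $-\langle P\psi_t|P\phi_t\rangle$. By Cauchy–Schwarz, the final overlap has modulus at least $1-\sqrt{Vp}$. It is also at most $\sqrt{1-p}\le1-p/2$. Hence $p\le4V$. ∎

Superposition is necessary for sublinear regret.

**Proposition 2 (One force at a time).** *Consider a learner that measures the force register before every query. Suppose that on each instance satisfying Assumption 1, it makes no unsafe query with probability at least $1/2$. Then $R_T\ge cT$ on some such instance.*

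#### 3.2.3 Quantum Mean Estimation and Amplification

We use two published results.

**Lemma 1 (Montanaro, 2015).** *For $\epsilon,\eta\in(0,1]$, there is a circuit that leaves the force $x$ unchanged, makes $\Theta(\epsilon^{-1}\log(2/\eta))$ queries, and writes estimates $\hat f,\hat g$. With probability at least $1-\eta$, both are within $\epsilon$ of $f(x),g(x)$.*

We call this an *evaluation at precision $\epsilon$*. Only the reflections inside it need to be controlled, so all branches make the same sequence of calls.

**Lemma 2 (Yoder, Low and Chuang, 2014).** *Let $A$ be unitary and let $\Pi$ be a projector. For $p_0,\eta\in(0,1]$, there is a circuit with $O(p_0^{-1/2}\log(2/\eta))$ uses of $A^{\pm1}$ that has the following properties. It consists of $A$ followed by operators of the forms*
$$I+(e^{i\alpha}-1)\Pi\qquad\text{and}\qquad A\bigl(I+(e^{i\beta}-1)|0\rangle\langle0|\bigr)A^{-1},$$
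*with phases depending only on $p_0,\eta$. If $\|\Pi A|0\rangle\|^2\ge p_0$, its output on $|0\rangle$ passes $\Pi$ with probability at least $1-\eta$.*

A *trial* draws a random index and performs a fixed sequence of evaluations. Each force is computed from the index and earlier estimates. At the end it declares success or failure. A trial is *sound* if, whenever all estimates are accurate and it succeeds, every force it evaluated is safe.

Given a safe force $b$, the *diluted* trial runs the trial with probability $\theta$, in which case it is *active*. Otherwise it is *idle*: it performs all the evaluations at $b$ and fails.

The next lemma is stated for *ideal* evaluations, which are always accurate. Appendix A shows that this costs only logarithmic factors.

**Lemma 3 (Safe amplification).** *Let a sound trial use $\ell$ queries, and let $p_0,\eta\in(0,1]$ and $V>0$. For a suitable $\theta$, there is a circuit* Search *made of*
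$$O\!\left(\frac{\ell\log^2(2/\eta)}{p_0V}+\frac{\log(2/\eta)}{\sqrt{p_0}}\right)$$
*runs of the diluted trial or its inverse, with the following properties.*

1. *If the trial succeeds with probability at least $p_0$, then* Search *outputs a successful record with probability at least $1-\eta$.*
2. *In each run, the forces are distributed as a mixture of successful, idle and failed active trials. Failed active trials carry total query weight at most $V$ over the whole circuit. In particular, the exposure is at most $V$.*
3. *Let $\mathcal P$ be the span of the success and failure components of the diluted trial's output. Property 2 also holds when* Search *is run forward to, or backward from, any state in $\mathcal P$.*

#### 3.2.4 Optimization Loop and Guarantees

The optimum may lie on the boundary of the safe set, where a grid of affordable size misses it. Each trial therefore walks toward that boundary, raising its precision as it approaches.

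> **Algorithm 1.**
>
> *Trial$(\gamma,\tau)$*, for $\gamma$ a power of two. Put $r=(\gamma/4L)^{1/a}$.
> 1. Draw $y$ uniformly from a grid on $\mathcal A$ that includes the corners and has spacing $\Theta(r)$, at most $r/(8d)$. Draw a signed coordinate direction $e$ uniformly. Draw $G$ uniformly from $\infty$ and the powers of two in $[\gamma,4L]$.
> 2. For $\epsilon=1,\frac12,\dots,\frac\gamma4$, repeat the following 48 times. Evaluate $y$ at precision $\epsilon$. If $\hat g\ge5\epsilon$ and $y+\epsilon e/G\in\mathcal A$, move $y$ there.
> 3. Evaluate $y$ at precision $\gamma/4$. Succeed, with output $y$, if this last $\hat g$ is at least $\gamma/2$ and every evaluation, at its own precision $\epsilon$, had $\hat f\ge\tau-61\kappa\epsilon$.
>
> *Main loop.* Let $\gamma_1$ be the largest power of two not exceeding $\gamma_0/2$. Put $J=\lceil\max\{34\kappa,2/\gamma_1\}\rceil$ and $b=0$.
> 1. For $\gamma=\gamma_1,\gamma_1/2,\dots$, run the following phase as long as it fits in the remaining budget.
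>    - Evaluate $b$ at precision $\gamma$, and set $\tau_j=\hat f(b)+(j-1)\gamma$ for $0\le j\le J+2$.
>    - For each $j$, run Search on Trial$(\gamma,\tau_j)$ with idle force $b$, and measure. Use $p_0=c\gamma^{d/a}/\log(2/\gamma)$ and $V=\delta/(2(J+3)\log_2(2T))$.
>    - If any search succeeds, replace $b$ by the successful output with the largest $j$.
> 2. Spend the remaining queries at $b$.

**Theorem 1 (Regret against the global safe optimum).** *Let $T\ge2$ and $\delta\in(0,1]$. Among learners with exposure at most $\delta$ on all instances satisfying Assumption 1, the minimax regret is*
$$\widetilde\Theta\!\left(\min\left\{T,\ T^{\frac{a+d}{2a+d}}\,\delta^{-\frac a{2a+d}}\right\}\right),\qquad a=\min\{\nu,2\}.$$
*Algorithm 1 attains this rate. Its exposure is at most $\delta$ for every $g$ with $g(0)\ge0$, smooth or not.*

Here $\widetilde\Theta$ hides powers of $\log(T/\delta)$, which occur only in the upper bound.

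Theorem 1 covers budgets of at most one query. To see what larger budgets buy, we isolate the discovery task. Let $D=[\frac12,\frac34]^d$. Define $N(\gamma,V)$ as the fewest queries used by a learner that meets two requirements:

- its exposure is at most $V$ for every $g$ in the unit ball with $g(0)\ge0$;
- whenever also $\max_Dg\ge\gamma$, it returns a safe point of $D$ with probability at least $2/3$.

**Theorem 2 (Query–exposure trade-off).** *For all sufficiently small $\gamma$ and all $V>0$,*
$$N(\gamma,V)=\widetilde\Theta\!\left(\frac{\gamma^{-2-d/a}}{V\,(1+V)^{d(\nu-a)/(2\nu+d)}}+\gamma^{-1-\frac d{2\nu}}\right),$$
*up to powers of $\log(1/(\gamma\min\{V,1\}))$ in the upper bound.*

For $\nu>2$, this gives three regimes.

| Exposure budget | Queries needed |
|---|---|
| $V\le1$ | $\gamma^{-2-d/2}\,V^{-1}$ |
| $1\le V\le\gamma^{-1-d/(2\nu)}$ | $\gamma^{-2-d/2}\,V^{-\frac{\nu(d+2)-d}{2\nu+d}}$ |
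| $V\ge\gamma^{-1-d/(2\nu)}$ | $\gamma^{-1-d/(2\nu)}$ |

## 4 Discussion

First, the saturation has a simple cause. With exposure well below one, a learner cannot distinguish two constraints through points that are unsafe for both. Higher smoothness helps through interpolation from neighboring points, but the neighbors of a small safe island are unsafe. Only the island's size then matters, and a parabolic cap of height $\gamma$ has radius about $\sqrt\gamma$ however smooth it is. A budget above one pays for a coarse survey of unsafe points, which restores interpolation gradually.

Second, Liu et al. (2025) observe the constraint without noise. Our upper bounds still apply in that case, but the stated lower bounds use noise. The saturation persists: with exact constraint values and $V\le1$, the discovery task needs $\Theta(\gamma^{-d/a}/V)$ queries. To see this, take $\ell=1$ and constant $\eta$ in the grid search of Appendix D, and replace both oracle distances by $2$ in the proof of Lemma 4.

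Third, the upper bounds use only (F1), so they also cover the squared-exponential kernel. The lower bounds use compactly supported perturbations and do not cover it. They also concern an unmonitored oracle, since a monitor would itself supply information.

Finally, these are query-complexity results. They require coherent control of the force register, which is more than Q-Safe BO uses. We do not claim that a physical fuselage offers such access.

## 5 Conclusion

A quantum oracle can enlarge the region that is safely explorable, provided forces are queried in superposition. Theorems 1 and 2 give the cost up to logarithmic factors. For $\nu<2$, safety costs exactly enough to return the learner to the classical unconstrained regret rate. For $\nu>2$, the extra smoothness helps only if more than about one query's worth of exposure is allowed. The optimal regret for such larger budgets remains open.

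## Appendix A: Ideal Evaluations and Proof of Lemma 3

**Ideal evaluations.** For each $x$, take the output of the circuit in Lemma 1 on the zero input, project it onto accurate estimates, and normalize. Compose the circuit with the plane rotation that carries the output to this vector. The result is the *ideal* evaluation. It differs from the real one by at most $\sqrt{2\eta}$ in operator norm.

In an algorithm with $T$ queries, the real and ideal states between evaluations thus differ by at most $T\sqrt{2\eta}$. The force distribution is constant during an evaluation. Hence each probability changes by at most $2T\sqrt{2\eta}$, and exposure and regret change by at most $4T^2\sqrt{2\eta}$.

We take $\eta=(\delta/T)^C$ for Theorem 1 and $\eta=(\gamma\min\{V,1\})^C$ for Theorem 2, with $C$ large. The changes are then below half the exposure budget and negligible otherwise. All upper-bound proofs below use ideal evaluations.

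**Proof of Lemma 3.** Implement the diluted trial as a unitary $A$ that writes its random choices, forces, estimates and success flag into separate record registers. Each recorded force is swapped into the force register during its evaluation. Once written, a record is used only as a control.

Consequently, in any run of $A$, the force at the $i$-th evaluation has the same distribution as the $i$-th force record in the output state. For a run of $A^{-1}$, the same holds with the input state. Call this state the *record state* of the run.

Let Search be the circuit of Lemma 2 for $A$, with threshold $\theta p_0$ and with $\Pi$ testing the flag. This gives property 1, using $n\le C\log(2/\eta)/\sqrt{\theta p_0}$ runs.

Both kinds of operator in Lemma 2 map $\mathcal P$ onto itself. So if the final state lies in $\mathcal P$, every record state does. This includes the ordinary execution from $|0\rangle$.

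The success and failure components have different flags. A state in $\mathcal P$ therefore has a record distribution that mixes the law conditioned on success with the law conditioned on failure. If the undiluted trial succeeds with probability $p$, then
$$\Pr(\text{active}\mid\text{failure})=\frac{\theta(1-p)}{1-\theta p}\le\theta .$$
Failed active trials thus carry total weight at most $n\ell\theta$. Choosing
$$\theta=\min\left\{1,\ \frac{c\,p_0V^2}{\ell^2\log^2(2/\eta)}\right\}$$
makes this at most $V$ and gives the stated bound on $n$. Successful and idle trials evaluate only safe forces. This proves properties 2 and 3. ∎

## Appendix B: Hard Instances and Proof of Proposition 2

Let $B(z,r)$ denote a closed ball, and put $B_0=B(0,\frac14)$. Fix smooth compactly supported functions with values in $[0,1]$ as follows:

- $\psi$ is supported in the unit ball and has $\psi(0)=1$;
- $\chi_1=1$ on $\mathcal A$;
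- $\chi=1$ on $D$ and $\chi=0$ on $B_0$.

For small $\gamma\le\gamma_0$, set
$$f=\gamma\chi,\qquad g_0(x)=2\gamma_0\psi(4x)-\gamma\chi_1(x).$$
Then $g_0(0)\ge\gamma_0$, and $g_0=-\gamma$ on $\mathcal A\setminus B_0$. Both functions have norm at most $1/2$, because $\gamma_0$ is small.

Fix small constants $c_0>0$ and $h_0\le\frac18$, and define $h_\gamma$ by $c_0h_\gamma^\nu=2\gamma$. For $h\in[h_\gamma,h_0]$ and $z\in D$, put
$$\rho=c_0h^\nu,\qquad r=h\sqrt{\gamma/\rho},\qquad g_z(x)=g_0(x)+\psi\!\left(\frac{x-z}h\right)\left(2\gamma-\rho\frac{|x-z|^2}{h^2}\right).$$
By (F2) and $\rho\ge2\gamma$, the function $g_z$ lies in the unit ball when $c_0$ is small. It has these properties:

- $g_z(z)=\gamma$, and $g_z<0$ on $\mathcal A\setminus(B_0\cup B(z,r))$;
- $|g_z-g_0|\le2\gamma$ on $B(z,r)$;
- $|g_z-g_0|\le\rho$ on $B(z,h)$, and $g_z=g_0$ elsewhere.

Both instances satisfy Assumption 1. For $(f,g_0)$, we have $f^*=0$ and can use $x=0$. For $(f,g_z)$, we have $f^*=\gamma$. There we use $x=z$ for margins up to $\gamma$ and $x=0$ for larger margins. On $(f,g_z)$, every query in $B_0$ has regret $\gamma$.

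Let each response coordinate equal $\pm2$. The constraint coordinate is generated by rotating a qubit through the angle $\arcsin\sqrt{1/2+g(x)/4}$ and applying a fixed gate that writes the response. The objective coordinate is generated likewise. The two oracles at $x$ then differ by at most $|g_z(x)-g_0(x)|$ in operator norm.

**Proof of Proposition 2.** Fix a small constant $\gamma$ and any admissible $h,z$. Under $g_0$, the learner stays in $B_0$ throughout with probability at least $1/2$. The oracles agree on $B_0$, so this event has the same probability under $g_z$. The regret there is at least $\gamma T/2$. ∎

**Lemma 4.** *Suppose a $T$-query learner has exposure at most $V$ on these instances, and put $V'=\min\{V,T\}$. For each $h\in[h_\gamma,h_0]$, there is $z\in D$ such that its states under $g_0$ and $g_z$ satisfy, at all times,*
$$1-|\langle\psi^0_t|\psi^z_t\rangle|\le Ch^{\nu+d/2}V'+C\gamma^{1+d/4}h^{d(2-\nu)/4}\sqrt{V'T}.\tag{1}$$
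*Moreover, if the learner has an output, it lies in $B(z,r)$ with probability at most $1/4$ under $g_0$.*

*Proof.* Write $W_0,W_z$ for the query weights under $g_0,g_z$. Let $z$ range over a grid of spacing $3r$ in $D$, which has at least $cr^{-d}$ points. The balls $B(z,r)$ are disjoint, and each point lies in at most $C(h/r)^d$ of the balls $B(z,h)$. All these balls are unsafe under $g_0$. Averaging and Markov's inequality give one $z$ with
$$W_0(B(z,r))\le Cr^dV',\qquad W_0(B(z,h))\le Ch^dV',$$
and with output probability at most $Cr^d$. The latter is at most $1/4$ when $h_0$ is small.

Gates between queries preserve the inner product. The oracles are block diagonal in the force, so query $t$ changes the inner product by at most
$$\sum_x|g_z(x)-g_0(x)|\sqrt{q^0_t(x)\,q^z_t(x)}.$$
Sum over $t$, and apply Cauchy–Schwarz separately on $B(z,h)\setminus B(z,r)$ and on $B(z,r)$. The first set is unsafe under $g_z$ as well, so its $W_z$-weight is at most $V'$. The second has $W_z$-weight at most $T$. The total change is at most
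$$\rho\sqrt{Ch^dV'\cdot V'}+2\gamma\sqrt{Cr^dV'\cdot T}.$$
Substituting $\rho=c_0h^\nu$ and $r^2=\gamma h^{2-\nu}/c_0$ gives (1). ∎

If the right side of (1) is at most $1/32$, the two states have trace distance at most $1/4$.

## Appendix C: Proof of Theorem 1

### C.1 Analysis of One Trial

**Lemma 5.** *Under Assumption 1, for each $\gamma\le\gamma_0/2$ there are $\bar x\in\mathcal A$ and $\lambda\in[0,2\kappa]$ with*
$$g(\bar x)\ge\gamma,\qquad f(\bar x)\ge f^*-2\kappa\gamma,\qquad\nabla f(\bar x)+\lambda\nabla g(\bar x)=0,$$
*and with $\lambda=0$ if $g(\bar x)>2\gamma$.*

*Proof.* Let $\bar x$ maximize $\min\{f,\ f+2\kappa(g-2\gamma)\}$ over the safe set. By Assumption 1 at margin $2\gamma$, the maximum is at least $f^*-2\kappa\gamma$. Since $f(\bar x)\le f^*$, this forces $g(\bar x)\ge\gamma$.

Thus $\bar x$ is interior to the safe set and to $\mathcal A$. At a local maximum of the minimum of two $C^1$ functions, a convex combination of the active gradients vanishes. If $g(\bar x)>2\gamma$, only $f$ is active. ∎

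**Lemma 6.** *Trial$(\gamma,\tau)$ is sound and uses $\ell=\widetilde O(1/\gamma)$ queries. In a successful trial, every force evaluated at precision $\epsilon$ has $f\ge\tau-62\kappa\epsilon$. If Assumption 1 holds and $\tau\le f^*$, the success probability is at least $c\gamma^{d/a}/\log(2/\gamma)$.*

*Proof.* The trial leaves a point only when $\hat g\ge5\epsilon$, so that point has $g\ge4\epsilon$. On success, the final point has $g\ge\gamma/4$. This proves soundness. The query count and the bound on $f$ follow from the definition.

There are $O(\gamma^{-d/a}\log(2/\gamma))$ choices of $(y,e,G)$, so it suffices to exhibit one that always succeeds. Take $\bar x,\lambda$ from Lemma 5. On $B(\bar x,r)$, the first-order Taylor errors of $f$ and $g$ are at most $Lr^a=\gamma/4$. Since $f+\lambda g$ is stationary at $\bar x$,
$$f^*-f(y)\le3\kappa\gamma+\lambda g(y)\qquad\text{for }y\in B(\bar x,r).\tag{2}$$

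Round each coordinate of $\bar x$ to the grid in the direction of the sign of $\partial_jg(\bar x)$. The resulting point $y_0$ satisfies $|y_0-\bar x|\le r/(8\sqrt d)$ and $g(y_0)\ge3\gamma/4$. Put $G_0=\|\nabla g(\bar x)\|_\infty$. If $\lambda>0$, then $g(\bar x)\le2\gamma$, and so
$$g(y_0)\le\tfrac94\gamma+\tfrac18G_0r.\tag{3}$$

*Case 1: $\lambda=0$ or $G_0r\le24\gamma$.* Choose $G=\infty$, so the trial stays at $y_0$. By (2) and (3), $f^*-f(y_0)\le15\kappa\gamma$. This is at most $60\kappa\epsilon$ for every precision used.

*Case 2: $\lambda>0$ and $G_0r>24\gamma$.* Choose $e$ with $\partial_eg(\bar x)=-G_0$, and choose $G\in[2G_0,4G_0)$. On $B(\bar x,r)$, the gradient differs from $\nabla g(\bar x)$ by at most $\gamma/(4r)\le G_0/96$. Hence $-\partial_eg\in[G_0/2,2G_0]$ there.

By (3), $g(y_0)\le G_0r/4$. The ray from $y_0$ in direction $e$ therefore reaches $g=0$ within distance $r/2$. Up to that point it lies in $B(\bar x,r)$. It also lies in $\mathcal A$, because $g<0$ on $\partial\mathcal A$.

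A move starts where $g\ge4\epsilon$ and has length at most $\epsilon/(2G_0)$. It therefore stays on this segment and lowers $g$ by an amount in $[\epsilon/8,\epsilon]$. In particular, $g\ge3\gamma/4$ throughout.

We claim that $g(y)\le12\epsilon$ at every evaluation of precision $\epsilon$. This holds initially. The trial moves whenever $g\ge6\epsilon$, so 48 repetitions bring $g$ from at most $12\epsilon$ to at most $6\epsilon$. This proves the claim for the next precision and for the final evaluation. By (2), $f^*-f(y)\le3\kappa\gamma+24\kappa\epsilon\le60\kappa\epsilon$.

In both cases, every estimate satisfies $\hat f\ge f^*-61\kappa\epsilon\ge\tau-61\kappa\epsilon$, and the last $\hat g$ is at least $\gamma/2$. The trial succeeds. ∎

### C.2 Upper Bound

**Exposure.** By soundness, the incumbent $b$ is always safe. There are at most $(J+3)\log_2(2T)$ searches, so Lemma 3 bounds the ideal exposure by $\delta/2$. By Appendix A, the real exposure is at most $\delta$. This argument used neither smoothness nor Assumption 1.

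**Quality of the incumbent.** We claim that $f(b)\ge f^*-J\gamma$ at the start of phase $\gamma$. The first phase satisfies this because $J\gamma_1\ge2$.

Suppose it holds in phase $\gamma$. Then every $\tau_j$ is at least $f^*-(J+2)\gamma$, and some $\tau_j$ lies in $(f^*-\gamma,f^*]$. By Lemmas 3 and 6, that search succeeds with probability at least $1-\eta$. The new incumbent then satisfies
$$f(b)\ge f^*-\gamma-62\kappa\gamma/4\ge f^*-J\gamma/2,$$
which proves the claim for the next phase. Failures of these searches contribute $O(\eta T\log T)$ to the regret.

**Regret of a phase.** By Lemmas 3 and 6, phase $\gamma$ has length
$$N_\gamma=\widetilde O(\gamma^{-2-d/a}/\delta).$$
In a successful trial, an evaluation at precision $\epsilon$ makes $\widetilde O(1/\epsilon)$ queries. Each has regret at most $(J+2)\gamma+62\kappa\epsilon=O(\epsilon)$. A successful trial therefore has regret $\widetilde O(1)$. An idle trial has regret at most $\ell J\gamma=\widetilde O(1)$. Failed active trials contribute at most $\delta$ over the whole algorithm.

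Each run has length $\Omega(1/\gamma)$, so a completed phase has regret $\widetilde O(\gamma N_\gamma)$ apart from those failed trials. Put $s=a/(2a+d)$. Since $N_\gamma\le T$,
$$\gamma N_\gamma\le\gamma\,T^{1-s}N_\gamma^{\,s}=\widetilde O(T^{1-s}\delta^{-s}).$$
There are $O(\log T)$ phases.

Finally, let $\gamma_*$ be the first phase that does not fit. Then $T<\sum_{\gamma\ge\gamma_*}N_\gamma$, so $\gamma_*=\widetilde O((\delta T)^{-s})$. The remaining queries have regret at most $J\gamma_*T$. Together with $R_T\le2T$, this proves the upper bound.

### C.3 Lower Bound

Apply Lemma 4 with $V=\delta$. Take $h=h_\gamma$ if $\nu<2$, and take $h$ to be a small constant if $\nu>2$. For small $\gamma$, the right side of (1) is at most
$$\tfrac1{64}+C\gamma^{1+d/(2a)}\sqrt{\delta T}.$$
Choose $\gamma=c\min\{1,(\delta T)^{-s}\}$, so that this is at most $1/32$.

Under $g_0$, the query weight in $B_0$ is at least $T-1$. Under $g_z$, each query's weight in $B_0$ is smaller by at most $1/4$. Hence
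$$R_T\ge\gamma\left(\tfrac34T-1\right)\ge\gamma T/4$$
on $(f,g_z)$. ∎

## Appendix D: Proof of Theorem 2

### D.1 Lower Bound

Under $g_z$, a correct learner outputs a point of $B(z,r)$ with probability at least $2/3$. Under $g_0$, it does so with probability at most $1/4$. The right side of (1) must therefore exceed $1/32$ for every $h\in[h_\gamma,h_0]$.

Taking $h=h_\gamma$ and using $V'\le\sqrt{V'T}$ gives $V'T\ge c\gamma^{-2-d/\nu}$. Hence
$$T\ge c\gamma^{-2-d/\nu}/V\qquad\text{and}\qquad T\ge c\gamma^{-1-d/(2\nu)}.\tag{4}$$
This settles $\nu<2$.

For $\nu>2$, put $h=c_1(1+V)^{-2/(2\nu+d)}$. Choose $c_1\le h_0$ small enough that the first term of (1) is at most $1/64$. If $h\ge h_\gamma$, the second term gives
$$T\ge c\,\gamma^{-2-d/2}h^{d(\nu-2)/2}/V,$$
which is the first term in Theorem 2. If $h<h_\gamma$, this same inequality follows from (4).

### D.2 Upper Bound Without a Survey

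Take a grid on $D$ that includes the corners and has spacing of order $\gamma^{1/a}$, with a small constant. If $g(x)\ge\gamma$ for some $x\in D$, rounding as in Lemma 6 gives a grid point with $g\ge\gamma/2$.

Consider the trial that evaluates a random grid point at precision $\gamma/4$ and succeeds if $\hat g\ge\gamma/4$. It is sound, and it succeeds with probability at least $c\gamma^{d/a}$. Lemma 3, with idle force $0$ and budget $V/2$, gives
$$N(\gamma,V)=\widetilde O\!\left(\gamma^{-2-d/a}/V+\gamma^{-1-d/(2a)}\right).\tag{5}$$
This settles $\nu<2$. It also settles $\nu>2$ when $V$ is at most polylogarithmic.

### D.3 Upper Bound With a Survey

Let $\nu>2$. By monotonicity in $V$, we may assume $V\le\gamma^{-1-d/(2\nu)}$.

The following lemma turns a rough model of $g$ into a short list of candidates. It uses the touching-paraboloid device familiar from the Alexandrov–Bakelman–Pucci estimate.

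**Lemma 7.** *Let $Q$ be a closed cube and $\Lambda>0$. Suppose $g=p+u$ on $Q$, where $p$ is continuous and $\|\nabla^2u\|\le\Lambda$. For $y\in\mathbb R^d$, choose*
$$z(y)\in\arg\max_{z\in Q}\{p(z)-\Lambda|z-y|^2\}.$$
*For any $x\in Q$, put $y^*=x+\nabla u(x)/(2\Lambda)$. Then $g(z(y))\ge g(x)-2\Lambda|y-y^*|^2$.*

*Proof.* Put $v=z(y)-x$ and $w=y-y^*$. The definition of $z(y)$ gives
$$p(z(y))-p(x)\ge\Lambda|v|^2-v\cdot\nabla u(x)-2\Lambda v\cdot w.$$
Taylor's theorem gives $u(z(y))-u(x)\ge v\cdot\nabla u(x)-\frac\Lambda2|v|^2$. Adding the two,
$$g(z(y))-g(x)\ge\tfrac\Lambda2|v|^2-2\Lambda v\cdot w\ge-2\Lambda|w|^2.\qquad∎$$

**Survey.** Partition $D$ into equal cubes of side $h$, where $h^\nu\ge\gamma$. Draw a cube $Q$ uniformly. Evaluate $g$ at precision $h^\nu$ on an equispaced tensor grid of $(\lfloor\nu\rfloor+1)^d$ points in $Q$. Let $p$ be the tensor polynomial interpolating the estimates. This uses $\widetilde O(h^{-\nu})$ queries, all of which we count as unsafe.

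Let $P$ be the Taylor polynomial of $g$ of degree $\lfloor\nu\rfloor$ at the center of $Q$. By (F1), derivatives of $g-P$ of order $j\le2$ are $O(h^{\nu-j})$. The polynomial $p-P$ interpolates data of size $O(h^\nu)$, so by scaling it obeys the same bounds. Thus $u=g-p$ satisfies
$$\|\nabla^2u\|\le\Lambda:=Ch^{\nu-2},\qquad|\nabla u|\le\Lambda h .$$

**Inner search.** Every point $y^*$ in Lemma 7 lies in the cube concentric with $Q$ of side $2h$. Cover that cube by a grid of covering radius $\sqrt{\gamma/(4\Lambda)}$. This takes $k=O((h^\nu/\gamma)^{d/2})$ points. If $\max_Qg\ge\gamma$, one of the corresponding candidates $z(y)$ has $g\ge\gamma/2$.

Run the trial of D.2 on these candidates. Amplify it by Lemma 3 with $p_0=1/k$, idle force $0$ and exposure budget $V_{\rm in}$. This uses $\widetilde O(k/(\gamma^2V_{\rm in})+\sqrt k/\gamma)$ queries.

**Outer search.** Let $U$ be the survey followed by the inner search, without measurements. If $\max_Dg\ge\gamma$, then $U$ succeeds with probability at least $ch^d$. Lemma 2 raises this to $9/10$ using $n=O(h^{-d/2})$ runs of $U^{\pm1}$. Any successful output is a safe point of $D$.

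To bound the exposure, let $\mathcal H_\sigma$ be the subspace of the survey registers with record $\sigma$. Let $\mathcal P_\sigma$ be the space of Lemma 3 for the corresponding inner trial. Both the success and the failure component of $U|0\rangle$ lie in
$$\mathcal K=\bigoplus_\sigma\mathcal H_\sigma\otimes\mathcal P_\sigma .$$
The outer operators preserve the span of these two components. So each run of $U$ ends in $\mathcal K$, and each run of $U^{-1}$ starts there.

The inner search uses $\sigma$ only as a control. Property 3 of Lemma 3 therefore bounds its exposure by $V_{\rm in}$ in every run. The total exposure is at most
$$nV_{\rm in}+\widetilde O(h^{-\nu-d/2}).$$

**Parameters.** Set $V_{\rm in}=V/(4n)$. Choose the finest partition for which the second term is at most $V/4$. If none exists, $V$ is at most polylogarithmic and (5) applies. Otherwise $h=\widetilde\Theta(V^{-2/(2\nu+d)})$, and $h^\nu\ge\gamma$ follows from our upper bound on $V$.

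Put $K=h^{-d}k=O(\gamma^{-d/2}h^{d(\nu-2)/2})$. The total number of queries is
$$\widetilde O\!\left(V+\frac K{\gamma^2V}+\frac{\sqrt K}\gamma\right)=\widetilde O\!\left(V+\gamma^{-2-d/2}\,V^{-1-\frac{d(\nu-2)}{2\nu+d}}\right),$$
by the arithmetic–geometric mean inequality. Since $V\le\gamma^{-1-d/(2\nu)}$, this is the stated bound. The ideal exposure is at most $V/2$, so Appendix A transfers the result to real evaluations. ∎
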